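# Is It a Hidden Covariate or a Nonlinear Law? The Detection Boundary under Normal Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the residual variance of a measurement error model exceeds what the instruments can account for, the cause may be a hidden covariate or a nonlinear law. We find how small an effect can be attributed to one cause rather than the other. The errors are normal, the regression function of $m$ covariates has Hölder smoothness $s$ on a cube, and the design is arbitrary except that its density is bounded below there. The regression function can then be estimated at a logarithmic rate at best. Nevertheless, the minimax separation rate between the two causes is, up to a power of $\log n$,

$$\exp\Big\{-\Big(\frac{s\log n}{2m}\Big)^{1/2}+a\Big(\frac sm\Big)^{5/6}\Big(\frac{\log n}{8}\Big)^{1/6}\Big\},$$

where $-a=-2.338\ldots$ is the first zero of the Airy function. This is faster than every power of $1/\log n$ and slower than every power of $1/n$. It is also the minimax rate for testing linearity when the error variance is unknown. Tests with guaranteed level at every sample size attain it. Logarithmic rates return if either normality or the lower bound on the design is dropped.

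## 1. INTRODUCTION

Two measured quantities never follow a law exactly, and one would like to know whether the instruments alone are to blame. Kukush and Mandel [1] posed this as a testing problem in the linear errors-in-variables model. Their MEM-V test compares the estimated variance of the response error with its passport value $\sigma_0^2$. As they observe, a rejection has two readings. The response may depend on something that was not recorded, or it may depend on the recorded covariates alone, but not linearly. The first reading calls for new measurements and the second for a new formula. The test does not choose between them.

To choose, one has to leave the law unspecified:

$$y=f(x)+e,\qquad w=x+\delta, \tag{1}$$

where only $(w,y)$ is observed. With normal $\delta$ the outlook seems poor. Oscillations of $f$ at frequencies above a multiple of $\sqrt{\log n}$ are averaged out, so $f$ can be estimated only at a logarithmic rate [2]. An oscillation that has been averaged out looks like one more random term in $y$, that is, like a hidden covariate. One therefore expects the two readings to be separable only at a logarithmic rate.

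We show that in the normal model this expectation is wrong, and we find the true rate $\rho_n$, displayed in the abstract. Table 1 summarizes the results.

Table 1. Smallest effect that can be resolved from $n$ observations

| Task | Setting | Size of the effect |
|---|---|---|
| Estimating $f$ | normal errors | at least of order $(\log n)^{-s/2}$ |
| Hidden covariate or nonlinearity | hidden covariate of unspecified law | at least of order $(\log n)^{-s/2}$ |
| Hidden covariate or nonlinearity | normal model, unrestricted design | at least of order $(\log n)^{-(s+1)/2}$ |
| Hidden covariate or nonlinearity | normal model, design density bounded below on a cube | $\rho_n(\log n)^{O(1)}$, sharp |

The reason is that a smooth function cannot look too normal. To imitate $2r$ moments of a normal term with standard deviation $\tau$, it must reach a height of about $2\tau\sqrt r$, and it may do so only on a set of probability about $e^{-2r}$. A Hölder function stays near its maximum on a set of probability at least about $\tau^{m/s}$. So the imitation fails at $2r\approx(m/s)\log(1/\tau)$. The failure is visible in the data when $\tau^{2r}$ exceeds $n^{-1/2}$.

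Earlier lack-of-fit tests for errors-in-variables regression [3–6] do not specify the law of $e$. Theorem 3 shows that, with normal $\delta$, no such test has uniform power below a logarithmic separation. Estimation of the error variance in (1) was studied in [7], and identification in [8]. Without covariates, the variance of a normal error added to an unknown signal can in general be estimated only logarithmically [9, 10]. For error-free designs, Kotekal and Kundu [11] showed that knowledge of the noise speeds up heteroskedasticity testing. We know of no earlier rate for the problems below that is faster than logarithmic over a class of finite smoothness.

Several tools are borrowed. Imitating normal noise by matching moments is the lower bound device of [12], and our chi-square calculation follows [13]. Bounding the mass near the top of a distribution by the last Gauss weight is Bernstein's argument for equal-weight quadratures; see [14], which also treats the normal law. The test statistic is of Epps–Pulley type [15].

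Section 2 gives the model, the criterion and the main theorems. Section 3 shows what each assumption contributes. Appendix 1 proves the upper bounds and Appendix 2 the lower bounds. Throughout, $N$ is a standard normal variable, $Q=[-1,1]^m$, and $|x|$ is the maximum norm. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$ and $\|\cdot\|_s$ for the norm of the Hölder space $C^s(Q)$, $s>0$, with $C^1$ understood as Lipschitz.

## 2. TESTING FOR A HIDDEN COVARIATE AND FOR NONLINEARITY

### 2.1. Basic Regression Model

We observe $n$ independent copies of $(w,y)$ from (1), with $x\in\mathbf R^m$. Constants $B\ge1$ and $0<g_0\le1$ are fixed.

(i) The variables $x,\delta,e$ are independent, $\delta\sim N(0,S)$ with known $S$, and $e\sim N(0,\sigma^2)$ with unknown $\sigma^2\le B$.

(ii) The law $\mu$ of $x$ is unknown and dominates $g_0$ times Lebesgue measure on $Q$.

(iii) The function $f$ is measurable and $\|f\|_s\le B$.

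Let $\Theta$ be the set of all such $\theta=(f,\mu,\sigma^2)$, and let $P_\theta$ be the law of $(w,y)$. For fixed $d\ge1$, let $\Theta_d\subset\Theta$ consist of the points where $f$ is a polynomial of degree at most $d$. The linear model is $\Theta_1$.

**Remark 1.** Nothing is assumed about $f$ or $\mu$ outside $Q$, and no moments are required. Normal and uniform designs are both covered.

**Remark 2.** Suppose the instrument has error variance $\sigma_0^2$, and an independent normal covariate with effect of standard deviation $\tau$ is omitted. Then (1) holds with $\sigma^2=\sigma_0^2+\tau^2$.

There are two testing problems, each with a separation $\rho>0$.

*Problem A (hidden covariate).* Test $H_0$: $\theta\in\Theta$, $\sigma^2\le\sigma_0^2$, against $H_1$: $\theta\in\Theta_d$, $\sigma^2\ge\sigma_0^2+\rho^2$.

*Problem B (nonlinearity).* Test $H_0$: $\theta\in\Theta_d$, against $H_1$: $\theta\in\Theta$ and $\|f-p\|_Q\ge\rho$ for every polynomial $p$ of degree at most $d$.

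Problem A has the variance hypotheses of [1], but its null allows every smooth law. A rejection therefore cannot be explained by nonlinearity. Problem B needs no passport value for $y$.

### 2.2. The Criterion

For laws $P,P'$ on $\mathbf R^{m+1}$ with characteristic functions $\varphi_P,\varphi_{P'}$, put

$$\Delta(P,P')^2=\int|\varphi_P(\xi)-\varphi_{P'}(\xi)|^2e^{-\xi^T\xi}\,d\xi .$$

The empirical law $\hat P$ satisfies

$$E_\theta\,\Delta(\hat P,P_\theta)^2\le\pi^{(m+1)/2}/n. \tag{2}$$

In both problems the decision rule is

$$\text{reject }H_0\text{ if }\ \inf_{\theta\in H_0}\Delta(\hat P,P_\theta)^2>\frac{\pi^{(m+1)/2}}{n\alpha}. \tag{3}$$

### 2.3. The Detection Boundary

With $a=2.338\ldots$ as in the abstract, define

$$r_0=\Big(\frac{m\log n}{8s}\Big)^{1/2},\qquad \rho_n=\exp\Big\{-\frac sm\big(2r_0-a\,r_0^{1/3}\big)\Big\}. \tag{4}$$

**Theorem 1.** *Assume (i)–(iii) and fix $\alpha\in(0,1)$. There is a constant $K$ such that the following statements hold.*

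1. *In both problems, the test (3) has level $\alpha$ for every $n$.*

2. *For all large $n$, whenever $\theta=(f,\mu,\sigma^2)\in\Theta$ and $\theta_1=(f_1,\mu_1,\sigma_1^2)\in\Theta_d$ satisfy $\Delta(P_\theta,P_{\theta_1})\le2n^{-1/2}\log n$,*
$$|\sigma^2-\sigma_1^2|+\|f-f_1\|_Q^2<\rho_n^2(\log n)^{2K}. \tag{5}$$
*In both problems, at separation $\rho=\rho_n(\log n)^K$, the power of (3) tends to 1 uniformly over $H_1$.*

3. *Let $S$ be nonsingular and $0<\sigma_0^2<B$. Let $\mu$ be a nondegenerate normal law satisfying (ii), and let $f_1$ be affine with $\|f_1\|_s<B$. Put $\rho=\rho_n(\log n)^{-K}$. For large $n$ there are functions $f_n$ satisfying (iii), at distance at least $\rho$ in $L^2(Q)$ from all polynomials of degree at most $d$, such that the total variation distance between samples of size $n$ from*
$$(f_n,\mu,\sigma_0^2)\quad\text{and}\quad(f_1,\mu,\sigma_0^2+\rho^2)$$
*tends to 0. Hence, in both problems, every level $\alpha$ test has power at most $\alpha+o(1)$ at some point of $H_1$.*

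Statement 3 concerns the classical normal structural model, and it applies even when $\mu$ is known.

**Remark 3.** The points $\theta$ whose $\Delta(\hat P,P_\theta)^2$ is within the threshold in (3) form a confidence set. Its coverage is at least $1-\alpha$ on all of $\Theta$, for every $n$. If the true law is polynomial, (5) shows that with probability tending to 1 this set locates $f$ to within $\rho_n(\log n)^K$ and $\sigma^2$ to within the square of that. By statement 3, only the power of $\log n$ can be improved.

The gain over logarithmic rates is not confined to polynomial laws.

**Theorem 2.** *Fix $f_1$ satisfying (iii) that is infinitely differentiable near the origin and bounded in absolute value by a polynomial. For every $k>0$, the power of the test (3) for Problem A tends to 1 uniformly over the points $(f_1,\mu_1,\sigma_1^2)\in\Theta$ with $\sigma_1^2\ge\sigma_0^2+(\log n)^{-2k}$.*

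The null hypothesis here still contains every function of smoothness $s$, however small $s$ is. The test uses neither $f_1$ nor $k$.

## 3. WHAT THE ASSUMPTIONS CONTRIBUTE

Call two sequences of models *indistinguishable* if the total variation distance between their samples of size $n$ tends to 0.

**Theorem 3.** *Let $S$, $\sigma_0^2$ and $\mu$ be as in statement 3 of Theorem 1.*

1. *There are indistinguishable points of $\Theta$, both with design $\mu$ and variance $\sigma_0^2$, whose regression functions are at a distance of order $(\log n)^{-s/2}$ in $L^2(Q)$.*

2. *Let $f=0$, and add to a response error of variance $\sigma_0^2$ the hidden term $\tau\cos(2\pi U)$, with $U$ independent and uniform on $[0,1]$. For some $\tau$ of order $(\log n)^{-s/2}$, this model is indistinguishable from a point of $\Theta$ that has variance $\sigma_0^2$ and lies at a distance of order $\tau$ from the polynomials of degree at most $d$.*

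3. *For some $\tau$ of order $(\log n)^{-(s+1)/2}$, the point $(0,\mu,\sigma_0^2+\tau^2)$ is indistinguishable from a model with variance $\sigma_0^2$ that satisfies (i) and (iii) but not (ii).*

Thus the fast rate does not come from learning $f$. It needs normality together with a design that leaves no gaps in some region.

Consider the example of Hooke's law in [1]. Suppose that extension is linear in force and that an unrecorded normal factor, such as temperature, adds a little scatter. A skeptic may attribute the scatter to fine ripples in the force–extension curve. No experiment of size $n$ can reconstruct general Lipschitz ripples much smaller than $(\log n)^{-1/2}$. Yet by Theorem 1 the experiment rules out all Lipschitz ripples at once, down to a scatter of $\exp\{-(1+o(1))\sqrt{(\log n)/2}\}$, and this is the limit.

## CONCLUSION

In normal errors-in-variables regression, a hidden covariate and a nonlinear law can be separated far below the resolution at which the law can be estimated. The main findings are these:

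- The boundary is (4), up to a power of $\log n$, both for detecting a hidden covariate and for detecting nonlinearity.
- A minimum distance criterion attains it, with guaranteed level at every sample size and no knowledge of the design.
- At every infinitely differentiable law of polynomial growth, hidden normal covariates are detected faster than at any logarithmic rate.

The power statements are asymptotic. We make no claim about moderate samples or about efficient computation of (3). The exact power of $\log n$, the exact rate when the alternative law is itself rough, and the case of unknown $S$ remain open.

## APPENDIX 1: UPPER BOUNDS

Constants $c,C>0$ may change from line to line. They never depend on $n$, $r$, $t$ or $\gamma$.

**Hermite polynomials.** Let $H_j$ be the polynomials orthonormal for the standard normal law, and write $\|P\|^2=EP(N)^2$. They satisfy

$$uH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1},\qquad H_j'=\sqrt j\,H_{j-1}.$$

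These relations and Taylor's formula give, for $\deg P\le j$,

$$\|uP\|\le2\sqrt{j+1}\,\|P\|,\qquad \|P(\cdot+b)-P\|\le\{(1+|b|)^j-1\}\|P\|. \tag{A1}$$

The largest zero $u_r$ of $H_r$ is at most $2\sqrt r$. We quote Cramér's inequality and the Airy expansion of this zero [16, §§18.14, 18.16]:

$$H_j(u)^2\le Ce^{u^2/2},\qquad u_r^2/2=2r-2ar^{1/3}+O(1). \tag{A2}$$

For the choice $r=\lfloor r_0+\frac a2r_0^{1/3}\rfloor$, relations (4) and (A2) yield

$$e^{-u_r^2/2}\asymp\rho_n^{m/s},\qquad \rho_n^{2r}=n^{-1/2}e^{O(r)}. \tag{A3}$$

The second relation holds because $(s/m)(2r_0+ar_0^{1/3})(2r_0-ar_0^{1/3})=\frac12\log n+O(r_0^{2/3})$.

**Lemma 1.** *For $r\ge2$ there is a polynomial $\ell$ of degree $r-1$ with $\|\ell\|=1$, $E(u_r-N)\ell(N)^2=0$, and*

$$\ell(u)^2\ge cr^{-1/2}e^{u_r^2/2}\quad\text{for all }u\ge u_r-\frac1{2\sqrt r}. \tag{A4}$$

*Proof.* Let $\ell$ be $H_r(u)/(u-u_r)$, normalized. Then $(u_r-u)\ell$ is a multiple of $H_r$ and is orthogonal to $\ell$. By the Christoffel–Darboux formula,

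$$\ell(u_r)^2=\sum_{j<r}H_j(u_r)^2=H_r'(u_r)^2.$$

The function $Y=H_re^{-u^2/4}$ solves $Y''+GY=0$ with $G=r+\frac12-u^2/4$. On $[0,u_r]$ we have $G\ge\frac12$ and $G'\le0$, so $Y^2+Y'^2/G$ is nondecreasing there. Its value at 0 is at least $cr^{-1/2}$, since $H_{2j}(0)^2=\binom{2j}{j}4^{-j}$. Hence $H_r'(u_r)^2\ge cr^{-1/2}e^{u_r^2/2}$.

Let $z_j$ be the zeros of $\ell$. Hermite's equation gives

$$\sum_j\frac1{u_r-z_j}=\frac{H_r''(u_r)}{2H_r'(u_r)}=\frac{u_r}2\le\sqrt r .$$

Therefore $\ell(u)/\ell(u_r)=\prod_j\{1-(u_r-u)/(u_r-z_j)\}\ge\frac12$ in the stated range. ∎

Call a function $\Phi$ on $\mathbf R^{m+1}$ *$R$-band-limited* if it is continuous and integrable and its Fourier transform vanishes outside the ball of radius $R$. The next lemma is the core of the argument.

**Lemma 2.** *There is $K_0=K_0(m,s,d,B)$ with the following property. Let $r\ge K_0$, $0<\gamma\le1$ and $0<t\le B$. Let the laws of $X$ and $X_1$ dominate $\gamma$ times Lebesgue measure on $Q$, and let $N$ be independent of $X_1$. Let $\|f\|_s\le B$, and let $p$ be a polynomial of degree at most $d$ whose absolute coefficients sum to at most $B$. Suppose that*

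$$|f_1(x)-p(x)|\le t\,r^{-K_0}(1+|x|)^{d+1}\ \text{ on }\mathbf R^m,\qquad t^{m/s}\ge(r/\gamma)^{K_0}e^{-u_r^2/2}. \tag{A5}$$

*Then there is a $K_0\log(r/\gamma)$-band-limited $\Phi$ with $\|\Phi\|_{L^2}\le r^{K_0r}t^{-2r}$ and*

$$|E\Phi(X,f(X))-E\Phi(X_1,f_1(X_1)+tN)|\ge(\gamma/r)^{K_0}.$$

*Proof.* Write $E_0$ and $E_1$ for expectations when $(x,\eta)$ is $(X,f(X))$ and $(X_1,f_1(X_1)+tN)$, respectively. The constants below do not depend on $K_0$, which is chosen last.

*Step 1: five test functions.* Put $Z=(\eta-p(x))/t$ and

$$q_0=\ell^2,\quad q_1=(u_r-u)\ell^2,\quad q_2=(u_r-u)^2\ell^2,\quad q_3(u)=\ell(-u)^2 .$$

Let $\operatorname{sinc}u=(\sin u)/u$, $M=(d+1)(r+1)$ and $D=\lceil K_1\log(r/\gamma)\rceil$. Define

$$\omega(x)=\prod_i\operatorname{sinc}^{2D}(x_i),\qquad \chi(u)=\operatorname{sinc}^{2M}(u/r^2),\qquad W=\omega(x)\chi(\eta)\prod_i\chi(x_i).$$

Then $0\le W\le\omega\le1$. Off $Q$ we have $\omega\le\beta:=(\sin1)^{2D}$, and on $Q$ we have $\omega\ge\beta^m$. Also

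$$\chi(u)\le\min\{1,(r^2/|u|)^{2M}\},\qquad 1-\chi(u)\le Cu^2r^{-3}. \tag{A6}$$

Since $\omega\ge c$ for $|x|\le D^{-1/2}$,

$$\kappa:=E_1[\omega^2;\,x\in Q]\ge c\gamma D^{-m/2}.$$

Fix $K_1=K_1(m)$ so large that $\beta\le\kappa/r^2$.

The candidates for $\Phi$ are $W^2q_i(Z)$ for $i=0,1,3$, and $Wq_i(Z)$ for $i=0,2$. From $H_j(u)=E(u+\sqrt{-1}\,N)^j/\sqrt{j!}$ we get $|q_i(u)|\le C^r(1+|u|)^{2r}$. By (A6), each candidate is thus bounded in absolute value by

$$r^{Cr}t^{-2r}(1+|\eta|)^{-2}\prod_i(1+|x_i|)^{-2}.$$

Each is $CD$-band-limited, because multiplication by a polynomial does not enlarge the support of a Fourier transform. As $\kappa/r\ge(\gamma/r)^{K_0}$ for large $K_0$, it suffices to show that some candidate has $|E_0\Phi-E_1\Phi|>\kappa/r$. Suppose that none does.

*Step 2: expectations under $E_1$.* Here $Z=b(x)+N$ with $b=(f_1-p)/t$. For large $K_0$, (A5) gives

$$|b(x)|\le r^{-4}\max(1,|x|/r^2)^{d+1}.$$

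Each $q_i$ is a product of two polynomials of degree at most $r$ and norm at most $4\sqrt r$. By (A1), $E|q_i(b+N)|\le16r(1+|b|)^{2r}$. Together with (A6), this gives

$$E|q_i(b(x)+N)|\prod_j\chi(x_j)\le32r\quad\text{for every }x.$$

So the region $x\notin Q$ contributes at most $32r\beta=O(\kappa/r)$ to $E_1$ of each candidate.

For $x\in Q$ we have $|b|\le r^{-4}$, and (A1) gives

$$Eq_i(b+N)=Eq_i(N)+O(r^{-2}),\qquad E(1+N^2)|q_i(b+N)|\le Cr^2.$$

Moreover $|\eta|\le C(1+|N|)$ there. By (A6), the factors $\chi$ change the conditional expectation of $q_i(Z)$ by $O(1/r)$. Consequently

$$E_1W^2q_i(Z)=\kappa\,Eq_i(N)+O(\kappa/r),\qquad E_1W(q_0+q_2)(Z)\le Cr.$$

By Lemma 1 and our supposition,

$$\begin{aligned}E_0W^2q_i(Z)&=\kappa+O(\kappa/r)\quad(i=0,3),\\ E_0W^2q_1(Z)&=O(\kappa/r),\qquad E_0W(q_0+q_2)(Z)\le Cr.\end{aligned} \tag{A7}$$

*Step 3: the function must climb high inside $Q$.* Off $Q$ we have $W^2\le\beta W$, and $|q_1|\le q_0+q_2$ everywhere. The last bound in (A7) therefore shows that the region $x\notin Q$ contributes $O(\kappa/r)$ to both $E_0W^2q_0(Z)$ and $E_0W^2q_1(Z)$. Hence

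$$E_0[W^2q_0(Z);\,x\in Q]\ge\kappa/2,\qquad E_0[(u_r-Z)W^2q_0(Z);\,x\in Q]\le C\kappa/r.$$

Under $E_0$ we have $Z=v(x)/t$ with $v=f-p$. It follows that

$$A:=\max_Q|v|\ge t(u_r-C/r)\ge t.$$

*Step 4: it then stays high for too long.* We have $\|v\|_s\le C$. If $s\le1$, then $|v(x)-v(x')|\le C|x-x'|^s$. If $s>1$, the Landau–Kolmogorov interpolation inequality on $Q$ gives $|\nabla v|\le CA^{1-1/s}$. In both cases there is a cube $Q_1\subset Q$ of side $t^{1/s}r^{-C}$ on which $|v|\ge A(1-1/(8r))$. On this cube

$$|Z|\ge u_r-\frac Cr-\frac1{4\sqrt r}\ge u_r-\frac1{2\sqrt r}.$$

By (A4), $(q_0+q_3)(Z)\ge cr^{-1/2}e^{u_r^2/2}$ on $Q_1$. Also $W\ge\beta^m/2\ge(\gamma/r)^C$ on $Q$. Using (A7) and $\kappa\le1$, we obtain

$$4\ge E_0W^2(q_0+q_3)(Z)\ge(\gamma/r)^C\,t^{m/s}e^{u_r^2/2}.$$

For large $K_0$ this contradicts (A5). ∎

**Lemma 3.** *Let $\theta,\theta_1\in\Theta$ with $\sigma_1^2=\sigma^2+t^2$, $t\ge0$. Let $X\sim\mu$ and $X_1\sim\mu_1$. For every $R$-band-limited $\Phi$,*

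$$|E\Phi(X,f(X))-E\Phi(X_1,f_1(X_1)+tN)|\le Ce^{CR^2}\|\Phi\|_{L^2}\,\Delta(P_\theta,P_{\theta_1}).$$

*Proof.* The characteristic functions of the two arguments of $\Phi$ are those of $P_\theta$ and $P_{\theta_1}$, both multiplied by $\exp\{\xi^T\operatorname{diag}(S,\sigma^2)\xi/2\}$. Apply Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem. ∎

*Proof of Theorem 1, statement 1.* Apply Markov's inequality to (2). ∎

*Proof of Theorem 1, statement 2.* Take $r$ as in (A3), so that $r\asymp\sqrt{\log n}$, and put $\rho=\rho_n(\log n)^{K'}$.

Suppose that $t^2:=\sigma_1^2-\sigma^2\ge\rho^2$. Apply Lemma 2 with $p=f_1$ and $\gamma=g_0$, enlarging $B$ to bound the coefficients of $f_1$. For large $K'$, condition (A5) holds by (A3). Lemmas 2 and 3 and (A3) give

$$(g_0/r)^{K_0}\le Ce^{C\log^2r}\,r^{K_0r}\rho^{-2r}n^{-1/2}\log n\le r^{Cr}(\log n)^{-2K'r}.$$

This is false for large $K'$ and $n$. Hence $\sigma_1^2-\sigma^2<\rho^2$.

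Now use

$$\Phi=(\eta-f_1(x))^2\operatorname{sinc}^{2d+4}\Big(\frac\eta{2B}\Big)\prod_i\operatorname{sinc}^{2d+4}(x_i),$$

which has bounded norm and bounded band. If $\sigma_1^2-\sigma^2=t^2\in[0,\rho^2)$, Lemma 3 gives

$$c\|f-f_1\|_Q^2\le E\Phi(X,f(X))\le t^2+C\Delta.$$

If instead $\sigma^2-\sigma_1^2=t^2>0$, exchange the two points in Lemma 3. Since $\Phi$ vanishes on the graph of $f_1$, we get $E\Phi(X,f(X)+tN)\le C\Delta$. Restricting this expectation to $X\in Q$ and $|N|\le1$ yields

$$c(\|f-f_1\|_Q^2+t^2)\le C\Delta.$$

As $\Delta=o(\rho^2)$, (5) follows with $K=K'+1$.

Finally, by (2), the true law is within $n^{-1/2}\log n$ of $\hat P$ with probability $1-O(1/\log^2n)$. If the test does not reject and $n$ is large, some null law is also within that distance of $\hat P$. In either problem, one of these two points lies in $\Theta_d$, and (5) contradicts the separation. ∎

*Proof of Theorem 2.* Choose $d$ so that $d+1$ exceeds both $2k$ and the degree of growth of $f_1$. The Taylor polynomial $p$ of degree $d$ at the origin then satisfies $|f_1-p|\le C|x|^{d+1}$ on $\mathbf R^m$.

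As above, it suffices to exclude a null point $\theta$ with $\Delta(P_\theta,P_{\theta_1})\le2n^{-1/2}\log n$. For such a point, $t=(\sigma_1^2-\sigma^2)^{1/2}\ge(\log n)^{-k}$. Put

$$h=(\log n)^{-1/2}(\log\log n)^2,\qquad r=\lceil K_2\log\log n\rceil.$$

Apply Lemma 2 to the covariates divided by $h$, with the functions $f(h\,\cdot)$, $f_1(h\,\cdot)$, $p(h\,\cdot)$ and with $\gamma=g_0h^m$. The first condition in (A5) holds for large $n$ because $d+1>2k$. The second holds for large $K_2$ by (A2).

In the original coordinates, the resulting $\Phi$ has band $R=O(\sqrt{\log n}/\log\log n)$ and norm $n^{o(1)}$. Its two expectations differ by at least $n^{-o(1)}$. Lemma 3 bounds this difference by $n^{-1/2+o(1)}$, a contradiction. ∎

## APPENDIX 2: LOWER BOUNDS

We first construct a smooth function that imitates the normal law as economically as Lemma 2 permits. Below, $U$ is uniform on $[0,1]^m$.

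**Lemma 4.** *For all large $r$ there is a smooth function $F$ on $\mathbf R^m$, with period 1 in each coordinate, such that $EF(U)^j=EN^j$ for $j<2r$ and $|F|\le3\sqrt r$. Its derivatives of order $k$ are bounded by*

$$C_k\sqrt r\,\big(r^5e^{u_r^2/(2m)}\big)^k.$$

*Proof.* Take a smooth $\psi:[0,1]\to[0,1]$ that vanishes near the endpoints, equals 1 on $[r^{-4},1-r^{-4}]$, and satisfies $|\psi^{(k)}|\le C_kr^{4k}$. Put $\Psi=\prod_i\psi(U_i)$, so that $P(\Psi\ne1)\le2mr^{-4}$. We look for a discrete variable $A$, independent of $\Psi$, such that $\Psi A$ has the required moments.

*Step 1: undoing the factor $\Psi$.* Equip the polynomials of degree less than $2r$ with the norm $\|q\|_1=E|q(N)|$. By (A2) and a change of scale,

$$q(u)^2e^{-u^2}\le Cr\int q(z)^2e^{-z^2}dz\le Cr\,\|q\|_1\sup_z|q(z)|e^{-z^2/2}.$$

Hence $|q(u)|\le Cr\,e^{u^2/2}\|q\|_1$. This gives $E|q(bN)|\le Cr\|q\|_1$ for $0\le b\le\frac12$. The same bound holds for $\frac12\le b\le1$, where the density of $bN$ is at most twice that of $N$.

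The operator $Tq(u)=Eq(\Psi u)$ therefore satisfies $\|Tq-q\|_1\le r^{-2}\|q\|_1$ for large $r$. So $T$ is invertible, and

$$|E(T^{-1}q)(N)-Eq(N)|\le2r^{-2}\|q\|_1.$$

By the Hahn–Banach theorem, there is a measure $\nu$, with density between $1-2r^{-2}$ and $1+2r^{-2}$ relative to the standard normal law, such that $\int q\,d\nu=E(T^{-1}q)(N)$ for all these $q$. Since $T1=1$, it is a probability measure.

Let $A$ follow the $r$-point Gauss rule of $\nu$, with nodes $b_j$ and weights $\lambda_j$. This rule is exact in degrees below $2r$, so

$$Eq(\Psi A)=\int Tq\,d\nu=Eq(N).$$

*Step 2: no weight is too small.* Let $L$ be the Lagrange polynomial of the node $b_j$. Then $\lambda_j=\int L^2d\nu$ and $b_j\lambda_j=\int uL^2d\nu$. The Gauss rule of the normal law gives $|EN L(N)^2|\le u_r\|L\|^2$, and (A1) gives $E|N|L(N)^2\le2\sqrt r\|L\|^2$. Hence $|b_j|\le u_r+O(r^{-3/2})$. Since $L(b_j)=1$, (A2) yields

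$$\lambda_j\ge\tfrac12\|L\|^2\ge\tfrac12\Big(\sum_{i<r}H_i(b_j)^2\Big)^{-1}\ge cr^{-1}e^{-u_r^2/2}=:\lambda_0 .$$

*Step 3: tiling.* Split each $\lambda_j$ into equal parts lying in $[\lambda_0,2\lambda_0)$. Any list of at least two such parts can be divided into two groups, each carrying at least a third of the total. Indeed, take a single part if it reaches a third; otherwise add parts until a third is reached.

Cut the longest side of the unit cube in the corresponding proportion, and continue within each group. The ratio of the longest to the shortest side of a box never exceeds 3. We obtain a tiling by boxes that have the prescribed volumes and sides at least $\lambda_0^{1/m}/3$.

On a box belonging to $\lambda_j$, let $F$ be $b_j$ times the function $\prod_i\psi(u_i)$ rescaled to that box. Extend $F$ periodically. Then $F(U)$ has the law of $\Psi A$, and the bounds on $F$ and its derivatives follow. ∎

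**Lemma 5.** *Let $S,\sigma_0^2,\mu,f_1$ be as in statement 3 of Theorem 1, and let $J=\lceil C\sqrt{\log n}\rceil$ with $C$ large. Let $e_0\sim N(0,\sigma_0^2)$, and let $F$ be measurable with period 1 in each coordinate. Take $x,\delta,e_0,U,N$ independent.*

(a) *The models $y=f_1(x)+\tau F(Jx)+e_0$ and $y=f_1(x)+\tau F(U)+e_0$ are indistinguishable. This remains true if $U$ is given another law and, in the first model only, $Jx \bmod 1$ is given that law while the conditional law of $x$ given $Jx \bmod 1$ is retained.*

(b) *Suppose that $|F|\le3\sqrt r$, that $EF(U)^j=EN^j$ for $j<2r$, and that $\tau^2r\to0$. There is a constant $C_1$ such that, if $(C_1\tau^2r)^{2r}=o(1/n)$, the second model in (a) is indistinguishable from $y=f_1(x)+\tau N+e_0$.*

*Proof.* Write $e_0=e'+e''$ with independent normal terms of variance $\varsigma^2=\sigma_0^2/2$. Put $V=(w,f_1(x)+e')$.

(a) Given $V$, the vector $x$ is normal with a fixed nonsingular covariance matrix. By Poisson summation, the conditional density of $Jx\bmod1$ is $1+O(e^{-cJ^2})=1+O(n^{-2})$, uniformly. So, given any value of $Jx\bmod1$, the law of $V$ has density $1+O(n^{-2})$ relative to its unconditional law. The observation is a function of $V$, $Jx\bmod1$ and $e''$. Summing the total variation errors over $n$ observations proves both claims.

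(b) It suffices to compare $\tau F(U)+e''$ with $\tau N+e''$. For $A=F(U)$ or $A=N$, the density of $(\tau A+e'')/\varsigma$ relative to the standard normal law is

$$\sum_j(\tau/\varsigma)^j\,EA^j\,H_j/\sqrt{j!}.$$

For $A=N$ this density is bounded below by a positive constant. The chi-square divergence is therefore at most

$$C\sum_{j\ge2r}\frac{(\tau/\varsigma)^{2j}\{EF(U)^j-EN^j\}^2}{j!}\le C\sum_{j\ge2r}(9r\tau^2/\varsigma^2)^j\le C(C_1\tau^2r)^{2r}.$$

If this is $o(1/n)$, the divergence between the samples tends to 0. ∎

*Proof of Theorem 1, statement 3.* Take $r$ as in (A3), $F$ from Lemma 4, and $\tau=\rho=\rho_n(\log n)^{-K}$. Put

$$f_n(x)=f_1(x)+\tau F(Jx).$$

By Lemma 4, interpolation between integer orders, and (A3),

$$\|f_n-f_1\|_s\le C\tau\sqrt r\,\big(Jr^5e^{u_r^2/(2m)}\big)^s\le(\log n)^{C-K}.$$

For large $K$ this tends to 0, so $f_n$ satisfies (iii). Again by (A3),

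$$(C_1\tau^2r)^{2r}=n^{-1}e^{O(r)}r^{2r}(\log n)^{-4Kr}=o(1/n).$$

Lemma 5 now shows that the two models are indistinguishable.

The function $F(J\,\cdot)$ has squared norm $2^m$ in $L^2(Q)$, and it has mean zero on every period cell. Its inner product with a polynomial of degree at most $d$ and unit norm is thus $O(1/J)$. The distance from $f_n$ to these polynomials is consequently $\tau2^{m/2}(1-o(1))\ge\rho$.

In Problem A the first model belongs to $H_0$ and the second to $H_1$. In Problem B their roles are reversed. ∎

*Proof of Theorem 3.* Take $f_1=0$. For $\tau=cJ^{-s}$ with $c$ small, the functions $\pm\tau\cos(2\pi Jx_1)$ satisfy (iii). By Lemma 5(a), each is indistinguishable from the model with hidden term $\tau\cos(2\pi U_1)$. The distance of each from the polynomials is of order $\tau$, as in the preceding proof. This proves statements 1 and 2.

For statement 3, let $r=\lceil\log n\rceil$, $F(u)=2\sqrt r\cos(2\pi u_1)$ and $\tau=cr^{-1/2}J^{-s}$. Then $\tau F(J\,\cdot)$ satisfies (iii). Choose the law of $U$ so that $F(U)$ follows the $r$-point Gauss rule of the normal law; this is possible because $u_r\le2\sqrt r$. Since $\tau^2r\to0$ and $r\ge\log n$, we have $(C_1\tau^2r)^{2r}=o(1/n)$. The second claim of Lemma 5(a), followed by Lemma 5(b), completes the proof. ∎

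## REFERENCES

1. Kukush A, Mandel I. Does regression approximate the influence of the covariates or just measurement errors? A model validity test. arXiv:1911.07556, 2019.
2. Fan J, Truong YK. Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1993.
3. Cheng C-L, Kukush A. A goodness-of-fit test for a polynomial errors-in-variables model. *Ukrainian Math. J.* 56, 2004.
4. Hall P, Ma Y. Testing the suitability of polynomial models in errors-in-variables problems. *Ann. Statist.* 35, 2007.
5. Otsu T, Taylor L. Specification testing for errors-in-variables models. *Econometric Theory* 37, 2021.
6. Specification tests for regression models with measurement errors. arXiv:2511.04127, 2025.
7. Delaigle A, Hall P. Estimation of observation-error variance in errors-in-variables regression. *Statist. Sinica* 21, 2011.
8. Schennach SM, Hu Y. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108, 2013.
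9. Matias C. Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* 6, 2002.
10. Kotekal S. Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems* 37, 2024.
11. Kotekal S, Kundu S. Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424, 2023.
12. Wang L, Brown LD, Cai TT, Levine M. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 2008.
13. Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
14. Peled R. Simple universal bounds for Chebyshev-type quadratures. *J. Approx. Theory* 162, 2010.
15. Epps TW, Pulley LB. A test for normality based on the empirical characteristic function. *Biometrika* 70, 1983.
16. *NIST Digital Library of Mathematical Functions*, Chapter 18.
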